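# Worst-Case Overshoot of Consensus in a Hierarchical Cyber-Physical System

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pyramid consensus model of Chen, Li, Goudarzi and Xiang, each cyber node reports a convex combination of the states of its subordinates. These collecting weights have no effect on the spectrum, the consensus value or the delay margin. This paper determines how much they can affect the overshoot, the factor by which the maximum norm of the state can grow. We consider a fixed number $M\ge2$ of layers, at most $N$ physical nodes, connected undirected group graphs and no interlayer delay. If the collecting weights are proportional to the physical weights, the supremum of the overshoot over all network sizes is exactly $2M-1$. For arbitrary collecting weights, the worst case has order $(\ln N)^{(M-1)/2}$ with unit edge weights, and order $N^{1/2-2^{-M}}$ with arbitrary positive edge weights. In both cases the upper and lower bounds match up to constants depending only on $M$. The results are applied to generator limits in power sharing.

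## 1 Introduction

Large cyber-physical systems (CPSs) are often coordinated through layers of aggregators. In a power network, a dispatch organization condenses the loading of its generators into one number, compares it with those of its neighbors, and returns a common correction. Convergence of such a scheme is not enough for safe operation, because every generator must also respect its limits during the transient.

Chen et al. (2020) modeled this arrangement as a pyramid with integrators at the bottom. They proved that the nonzero eigenvalues of the coupling matrix are those of the individual groups, and they found the consensus value and the exact interlayer delay margin. The weights with which a superior node collects information appear in none of these results. They also observed that the coupling matrix is not a Laplacian, so the states need not stay in their initial range. This raises the question studied here: *how far can the states leave that range, and does the choice of collecting weights matter?*

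Work on hierarchical consensus has mostly concerned spectral quantities. Smith et al. (2005) accelerated cyclic pursuit by a hierarchy, and Tsubakino and Hara (2012) shaped the spectrum through low-rank intergroup connections. Zino et al. (2026) found a tradeoff between two convergence rates in a layered organization. Their coupling is diffusive, so the states cannot overshoot in the absence of inputs. Hansson and Tegling (2025) obtained size-independent transient bounds for serial consensus, which is a different protocol without aggregation. The general Kreiss matrix theorem loses a factor proportional to the dimension (Trefethen and Embree, 2005), so it cannot give sublinear bounds. The work closest in method is that of Norris et al. (2014) on hitting times of a single Markov chain, discussed in Remark 2. We know of no earlier overshoot bound for the pyramid model.

This paper answers the question for the delay-free model with connected undirected groups and a fixed number $M\ge2$ of layers. Its contributions are:

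1) Showing that collecting in proportion to the physical weights limits the overshoot to $2M-1$ for every network size, and that this constant is optimal.

2) Showing that, with unit edge weights as in the original model, the worst case over all collecting weights has order $(\ln N)^{(M-1)/2}$. Identical physical nodes already attain this order.

3) Showing that, when edge weights are also free, the worst case has order $N^{1/2-2^{-M}}$, with no logarithmic factor. Two, three and four layers thus give $N^{1/4}$, $N^{3/8}$ and $N^{7/16}$.

Section 2 formulates the problem, and Section 3 rewrites the protocols as a cascade of filters. Section 4 treats proportional collecting weights and Section 5 arbitrary ones. Section 6 discusses power sharing, and Section 7 concludes. The proofs are collected in Appendix A.

## 2 Mathematical formulation

### 2.1 Background in scaled Laplacian matrices

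Take a connected undirected graph with edge weights $\omega_{ij}>0$ and node weights $a_i>0$. Its scaled Laplacian $A$ is given by
$$(Ax)_i=\frac1{a_i}\sum_{j\sim i}\omega_{ij}(x_i-x_j).$$
It is self-adjoint and positive semidefinite for the inner product $\sum_i a_ix_iy_i$. The stochastic matrix $P_t=e^{-tA}$ is the transition matrix of the Markov chain that jumps from $i$ to $j$ at rate $\omega_{ij}/a_i$.

### 2.2 Hierarchical structure

The nodes lie in layers $1,\dots,M$, and layer 1 is the physical layer. We add a virtual root $o$ in layer $M+1$. Each node $v$ of layer $l+1$ has a nonempty subordinate group $G_v$, and these groups partition layer $l$. Groups with one node are allowed.

The *physical number* $n_v$ counts the physical nodes at or below $v$. Each physical node has a positive *physical weight*, and $a_v=\sum_{w\in G_v}a_w$ for the other nodes. A node with $n_v=1$ is called *simple*. It has the weight and the state of its only physical node.

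Each group $G_v$ carries a graph, whose scaled Laplacian with node weights $a_w$ is denoted by $A_v$. It also carries *collecting weights* $c_{vw}\ge0$ with $\sum_{w\in G_v}c_{vw}=1$.

### 2.3 Dynamical models

Without delay, the collecting, broadcasting and control protocols of Chen et al. (2020) read
$$x_v=\sum_{w\in G_v}c_{vw}x_w,\qquad u_w=u_v-(A_vx_{G_v})_w\quad(w\in G_v),\qquad \dot x_i=u_i. \tag{1}$$
Here $u_o=0$, $x_{G_v}=(x_w)_{w\in G_v}$, and $i$ ranges over the physical nodes. The weights $c_{ow}$ do not enter the dynamics and only define an output $x_o$. The vector $x$ of physical states satisfies $\dot x=-Lx$ for a matrix $L$ with $L\mathbf 1=0$.

### 2.4 Two-layer example

Take four physical nodes, with all physical and edge weights equal to one. The path $1-2-3$ forms a group with collecting weights $c_1,c_2,c_3$. Node 4 forms a second group, and the two superior nodes are adjacent. Then
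$$\dot x_3=(x_2-x_3)+\tfrac13(x_4-c_1x_1-c_2x_2-c_3x_3).$$
If $x(0)=(0,1,1,1)^T$, then $\dot x_3(0)=c_1/3$. Node 3 therefore leaves $[0,1]$ whenever $c_1>0$.

### 2.5 Statement of the problem

The following assumptions hold throughout.

- A1) Every group graph is undirected and connected.
- A2) All weights are constant, and the physical and edge weights are positive.
- A3) There is no interlayer delay.

Define the *overshoot*
$$\Gamma=\sup_{t\ge0}\|e^{-tL}\|_\infty .$$
It is the least factor such that initial states in $[\bar x-\Delta,\bar x+\Delta]$ always stay in $[\bar x-\Gamma\Delta,\bar x+\Gamma\Delta]$. A single layer has $\Gamma=1$. The problem is to find the largest possible $\Gamma$ for $M$ layers and at most $N$ physical nodes.

## 3 Protocols in cascade form

For a group with matrix $A$ and a continuously differentiable vector function $\eta$, define the *group filter*
$$(S\eta)(t)=P_t\eta(0)+\int_0^tP_{t-\tau}\dot\eta(\tau)\,d\tau. \tag{2}$$
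Equivalently, $r=S\eta$ solves
$$\dot r+Ar=\dot\eta,\qquad r(0)=\eta(0). \tag{3}$$

Let $S_v$ be the filter of $G_v$. Start with the constant functions $\xi_i=x_i(0)$ at the physical nodes, and define upwards
$$r_{G_v}=S_v\xi_{G_v},\qquad \xi_v=\sum_{w\in G_v}c_{vw}r_w. \tag{4}$$
Thus $\xi_v$ is the report that $v$ would send if it broadcast nothing to its subordinates.

**Lemma 1.** *Let $v_1$ be a physical node and let $v_{l+1}$ be the superior of $v_l$. Then*
$$x_{v_1}=\sum_{l=1}^Mr_{v_l}-\sum_{l=2}^M\xi_{v_l}. \tag{5}$$
*Moreover, for all real or complex initial states and all $t\ge0$,*
$$|\xi_o(t)|\le\Gamma\|x(0)\|_\infty. \tag{6}$$

Upper bounds will follow from (5) and lower bounds from (6).

## 4 Hierarchy model with proportional collecting weights

The collecting weights are called *proportional* if $c_{vw}=a_w/a_v$ in every group.

**Theorem 1.** *Under A1)–A3), proportional collecting weights give $\Gamma\le2M-1$. The supremum of $\Gamma$ over all such $M$-layer hierarchies, of any size, equals $2M-1$. This remains true if all edge weights are required to be one.*

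**Remark 1.** With proportional weights, the motion inside a group is invisible to its superior, so every $\xi_v$ is constant. Other weights turn that motion into a time-varying report, which the next layer can amplify.

## 5 The influence of the collecting weights

A *signal* is a real vector function on $[0,\infty)$ whose entries are finite linear combinations of $1$ and functions $t^je^{-\lambda t}$, with integer $j\ge0$ and $\lambda>0$. Put
$$\|\eta\|=\sup_{t\ge0}\|\eta(t)\|_\infty,\qquad D=t\frac{d}{dt}.$$
Signals are bounded. Their class is preserved by $D$ and, as one sees by diagonalizing $A$, by $S$.

We say that a group has *index* $\sigma\ge1$ if
$$\|S\eta\|\le\frac\sigma\delta\|\eta\|+\delta\|D\eta\|\quad\text{for all signals }\eta\text{ and all }0<\delta\le1. \tag{7}$$
The index also limits how quickly the output of the filter can vary.

**Lemma 2.** *If a group has index $\sigma$, then for every signal $\eta$ and every $j\ge0$,*
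$$\|D^jS\eta\|\le C_j\sum_{i=0}^j\sigma^{j-i}\|SD^i\eta\|,$$
*where $C_j$ depends only on $j$.*

### 5.1 Comparable edge weights

**Lemma 3.** *Suppose a group has $k$ nodes and its edge weights differ by a factor of at most $\rho\ge1$. Then it has index $60\sqrt{\ln(2\rho k)}$, whatever its physical weights.*

**Theorem 2.** *Assume A1)–A3). For each $M\ge2$ there is a constant $C_M$ such that the following hold for all $N\ge2$.*

*(a) Suppose an $M$-layer hierarchy has at most $N$ physical nodes, and within each group the edge weights differ by a factor of at most $\rho\ge1$. Then, for all physical and collecting weights,*
$$\Gamma\le C_M\big(\ln(2\rho N)\big)^{(M-1)/2}.$$

*(b) There is an $M$-layer hierarchy with at most $N$ physical nodes, all of weight one, and all edge weights equal to one, for which*
$$\Gamma\ge C_M^{-1}(\ln N)^{(M-1)/2}.$$

Chen et al. (2020) use binary adjacency matrices, so Theorem 2 gives the exact order for their model. In the example for (b), every superior simply relays the state of one subordinate.

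### 5.2 Generalization to arbitrary edge weights

For arbitrary edge weights, multiplying one bound per layer is no longer sharp. A rapidly varying report can only come from a large subtree, and a group cannot have many large subtrees. The next lemma exploits this. Its bound depends on the number of *active inputs* and not on the size of the group.

**Lemma 4.** *Consider any group. Let $m,q\ge1$, and let $\eta$ be a signal with at most $m$ entries that are not identically zero. If $\|\eta\|\le B$ and $\|D\eta\|\le qB$, then for every $0<\theta<1$,*
$$\|S\eta\|\le\frac{60}{\sin\pi\theta}\,B\,q^\theta m^{(1-\theta)/2}. \tag{8}$$
*In particular, every group with $k$ nodes has index $901\sqrt k$.*

**Theorem 3.** *Let $\Gamma_M(N)$ be the supremum of $\Gamma$ over all $M$-layer hierarchies satisfying A1)–A3) with at most $N$ physical nodes, the physical, edge and collecting weights being arbitrary. For each $M\ge2$ there is a constant $C_M$ such that, for all $N\ge1$,*
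$$C_M^{-1}N^{\frac12-2^{-M}}\le\Gamma_M(N)\le C_MN^{\frac12-2^{-M}}.$$

The exponent can be explained as follows. Suppose the top group has $N/b$ subtrees of size $b$, each with a report of amplitude $b^\alpha$. Lemma 2 allows $q$ of order $\sqrt b$, so (8) allows a further gain of roughly $\min\{\sqrt b,\sqrt{N/b}\}$. The best choice is $b=\sqrt N$. Each layer therefore changes $\alpha$ into $\alpha/2+1/4$, starting from $\alpha=0$.

**Remark 2.** Norris et al. (2014) proved that a reversible discrete-time chain on $n$ states first hits a given state at time $t\ge4n+4$ with probability at most $\sqrt{2n}/t$. They used loop erasure to obtain a mixture representation due to Miclo (2010), and pure-birth chains to show sharpness. We borrow both ideas, as well as the standard choice of an $L^p$ exponent of logarithmic size. The additions in Lemma 4 are the erasure of loops at the active nodes only, and an occupation-time estimate that controls all inputs at once.

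**Remark 3.** The examples for Theorem 3 use widely spread edge weights. Theorem 2(a) shows that, at fixed depth, polynomial overshoot requires this.

## 6 Applications and worked cases

In power sharing, $x_i$ is the ratio of the output of generator $i$ to its capacity $a_i$. All initial ratios in $[\bar x-\Delta,\bar x+\Delta]$ lead to trajectories in $[0,1]$ if and only if $\Gamma\Delta\le\min\{\bar x,1-\bar x\}$. The following cases are computed in closed form.

**Case 1** (proportional weights). With three layers, Theorem 1 gives $\Gamma\le5$. Ratios that start in $[0.4,0.6]$ never leave $[0,1]$, whatever the graphs, capacities and number of generators. No wider interval centered at $0.5$ has this property.

**Case 2** (two layers, arbitrary weights). For $M=2$, the limiting network in the proof of Theorem 3 has $k(k+1)/2+1$ generators with initial ratios in $\{0,1\}$. Its output is
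$$\xi_o(t)=k\,e^{-\sqrt k\,t}\,\frac{(\sqrt k\,t)^{k-1}}{(k-1)!}.$$
For $k=100$ the peak is about $4.0$. The linear protocol thus asks one generator for about four times its capacity.

**Case 3** (small groups, growing depth). Take $2^M$ generators of weight one, groups of two nodes, and edge weight $2^{l-2}$ in layer $l$. Every $A_v$ then equals $\frac12\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Proportional weights give $L=I-2^{-M}\mathbf 1\mathbf 1^T$ and $\Gamma=1$.

Now use the collecting weights $(1,0)$. With hats denoting Laplace transforms, (4) becomes
$$\hat\xi_v=\frac{(2s+1)\hat\xi_{w_1}+\hat\xi_{w_2}}{2(s+1)}.$$
The moduli of the coefficients of $x(0)$ in $s\hat\xi_o(s)$ therefore sum to $g(s)^M$, where $g(s)=(|2s+1|+1)/(2|s+1|)$. By (6), $g(s)^M\le\Gamma|s|/\operatorname{Re}s$ for $\operatorname{Re}s>0$. We have $g(\mathrm i\sqrt2)=2/\sqrt3$, and $\ln g$ is Lipschitz on the segment $[0,1]+\mathrm i\sqrt2$. Taking $s=1/M+\mathrm i\sqrt2$ gives
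$$\Gamma\ge\frac{1}{CM}\Big(\frac2{\sqrt3}\Big)^M$$
with an absolute constant $C$. The two networks have the same eigenvalues, yet one never overshoots and the other has overshoot exponential in the depth.

## 7 Conclusions

The collecting weights do not appear in the spectrum of the pyramid model, but they decide whether its transients are guaranteed to stay bounded as the network grows. Without delay and at fixed depth, proportional weights limit the overshoot to $2M-1$. Arbitrary weights allow exactly the orders $(\ln N)^{(M-1)/2}$ and $N^{1/2-2^{-M}}$, for unit and for arbitrary edge weights respectively. Since proportional collecting costs nothing in asymptotic convergence rate, it is the natural design choice. The best dependence of $C_M$ on $M$ and upper bounds under interlayer delay remain open.

## Appendix A. Proofs of lemmas and theorems

Below, $C$ denotes constants that depend only on $M$ and on the order of the derivative being estimated. In the upper bounds of the theorems, $x(0)$ is real and $\|x(0)\|_\infty\le1$.

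### Proof of Lemma 1

Set $U_o=0$ and $U_w=U_v+r_w-\xi_w$ for $w\in G_v$. Let $\tilde x_v=\xi_v+U_v$ for every node. Then $\tilde x_w=r_w+U_v$ for $w\in G_v$, so $\sum_wc_{vw}\tilde x_w=\tilde x_v$. By (3) and $A_v\mathbf 1=0$,
$$\dot U_w=\dot U_v-(A_vr_{G_v})_w=\dot U_v-(A_v\tilde x_{G_v})_w.$$
At a physical node, $\dot{\tilde x}_i=\dot U_i$ and $\tilde x_i(0)=x_i(0)$. Hence $\tilde x$ and $u=\dot U$ solve (1), and $\tilde x=x$ by uniqueness.

Expanding $U_{v_1}$ gives (5). Also $\xi_o=x_o$ is a convex combination of physical states. The induced maximum norm of a real matrix is the same over $\mathbb R$ and $\mathbb C$, so (6) follows. ∎

### Proof of Theorem 1

For proportional weights, the row vector $(c_{vw})_w$ annihilates $A_v$. By induction, each $\xi_v$ is constant and equals the weighted mean of the initial states below $v$. Hence $r_{G_v}(t)=e^{-tA_v}\xi_{G_v}$, and each of the $2M-1$ terms in (5) has modulus at most one.

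For sharpness, fix $\varepsilon>0$ and start from a physical node $v_1$ with weight one and initial state $1$. Given $v_l$, form the group $G_{v_{l+1}}$ from:

- the node $v_l$;
- $d\ge a_{v_l}/\varepsilon$ simple "middle" nodes, each with weight $1/\varepsilon$ and initial state $1$;
- one simple node with initial state $-1$, so heavy that $\xi_{v_{l+1}}\le-1+\varepsilon$.

Join each middle node to $v_l$ and to the heavy node by edges of weight one.

The chain started at $v_l$ moves to a middle node at rate at least $1/\varepsilon$, and leaves it at rate $2\varepsilon$. Therefore
$$r_{v_l}(1)\ge2(1-e^{-1/\varepsilon})e^{-2\varepsilon}-1.$$
By (5), $x_{v_1}(1)\to2M-1$ as $\varepsilon\to0$. ∎

### Proof of Lemma 2

Let $r=S\eta$ and $E=D+1$, so that $E\frac d{dt}=\frac d{dt}D$. Apply $E$ to (3) and add $\dot r$ to both sides:
$$\tfrac d{dt}Er+AEr=\tfrac d{dt}(D\eta+r).$$
Since $Er$ and $D\eta+r$ agree at $t=0$, this says $ES\eta=S(D\eta+S\eta)$.

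Put $Q_j=E^j-D^j$. Because $DQ_j+E^j=Q_{j+1}$, induction gives $E^jr=S(D^j\eta+Q_jr)$. That is,
$$D^jr=SD^j\eta+SQ_jr-Q_jr.$$

Let $R_j=\max_{i\le j}\|D^ir\|$, which is finite. For $j\ge1$ we have $\|Q_jr\|\le2^jR_{j-1}$ and $\|DQ_jr\|\le2^jR_j$. Applying (7) to $Q_jr$ with $\delta=2^{-j-1}$ gives
$$R_j\le\|SD^j\eta\|+(2^{2j+1}\sigma+2^j)R_{j-1}+\tfrac12R_j.$$
Hence $R_j\le2\|SD^j\eta\|+2^{2j+3}\sigma R_{j-1}$. Iterating from $R_0=\|S\eta\|$ proves the lemma. ∎

### Proof of Lemma 3

If $k=1$, then $S$ is the identity. Let $k\ge2$. Scaling all node and edge weights by one factor leaves $A$ unchanged, so assume $1\le\omega_{ij}\le\rho$. Write $\|x\|_p=(\sum_ja_j|x_j|^p)^{1/p}$, and take $p=3\ln(2\rho k)\ge2$.

We use the theorem of Liskevich and Perelmuter (1995): a symmetric sub-Markovian semigroup extends to a holomorphic contraction semigroup on $L^p$ in the sector $|\arg z|<\arccos|1-2/p|$. The sine of this angle is $2\sqrt{p-1}/p\ge p^{-1/2}$. Cauchy's estimate therefore gives
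$$\|tAP_t\|_{p\to p}\le\sqrt p. \tag{A.1}$$

*Step 1: heavy nodes.* Fix $t>0$ and a real $x$ with $\|x\|_\infty\le1$. Let $H=\{j:a_j>2\rho kt\}$ and $Z=2\rho k^2t$. Let $\tilde x$ agree with $x$ on $H$ and satisfy $A\tilde x=0$ outside $H$, with $\tilde x=0$ if $H$ is empty. The maximum principle gives $\|\tilde x\|_\infty\le1$, so $\|x-\tilde x\|_p\le2Z^{1/p}$.

For $j\in H$ we have $|(tA\tilde x)_j|\le2\rho kt/a_j<1$, so $\|tA\tilde x\|_p\le Z^{1/p}$. By (A.1), the vector
$$g=tAP_tx=tAP_t(x-\tilde x)+P_t(tA\tilde x)$$
satisfies $\|g\|_p\le3\sqrt p\,Z^{1/p}$.

*Step 2: return to the maximum norm.* Let $\varphi_\nu$ be orthonormal eigenvectors of $A$ for its positive eigenvalues $\lambda_\nu$, and put
$$\kappa(i,j)=\frac{P_t(i,j)}{a_j}-\frac1{\sum_{j'}a_{j'}}=\sum_\nu e^{-\lambda_\nu t}\varphi_\nu(i)\varphi_\nu(j).$$
Fix $i$ and let $y=\sum_\nu\varphi_\nu(i)\varphi_\nu/\lambda_\nu$. Both $y_i$ and the energy $\sum_{\text{edges}}\omega_{jj'}(y_j-y_{j'})^2$ equal $\Sigma=\sum_\nu\varphi_\nu(i)^2/\lambda_\nu$.

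Since $y$ has weighted mean zero, it is nonpositive at some node. Cauchy–Schwarz along a path from $i$ to that node gives $\Sigma^2\le k\Sigma$, so $\Sigma\le k$. Using $e^{-\lambda t}\le1/(\lambda t)$ and Cauchy–Schwarz again, we get $|\kappa(i,j)|\le k/t$.

Also $\sum_ja_j|\kappa(i,j)|\le2$ and $\sum_ja_jg_j=0$. Hölder's inequality yields
$$|(P_tg)_i|=\Big|\sum_ja_j\kappa(i,j)g_j\Big|\le2(k/t)^{1/p}\|g\|_p\le6\sqrt p\,(2\rho k^3)^{1/p}\le6e\sqrt p.$$
As $2tAP_{2t}x=2P_tg$, it follows that
$$\sup_{t>0}\|tAP_t\|_\infty\le\sigma_0:=57\sqrt{\ln(2\rho k)}.$$

*Step 3: the index.* Let $t_0=te^{-\delta}$ and integrate (2) by parts on $[0,t_0]$:
$$(S\eta)(t)=P_{t-t_0}\eta(t_0)-\int_0^{t_0}AP_{t-\tau}\eta(\tau)\,d\tau+\int_{t_0}^tP_{t-\tau}\dot\eta(\tau)\,d\tau.$$
The norm of the right side is at most
$$\Big(1+\sigma_0\ln\frac1{1-e^{-\delta}}\Big)\|\eta\|+\delta\|D\eta\|.$$
The logarithm is at most $1/(e^\delta-1)\le1/\delta$. Thus (7) holds with $\sigma=1+\sigma_0\le60\sqrt{\ln(2\rho k)}$. ∎

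### Proof of Theorem 2

*(a)* By Lemma 3, every group has index $\sigma=60\sqrt{\ln(2\rho N)}$. We claim that
$$\|D^jr_w\|\le C\sigma^{l-1+j}\qquad\text{for }w\text{ in layer }l\text{ and all }j\ge0.$$
By Lemma 2, it suffices to prove the same bound for $\|SD^j\xi\|$, where $\xi$ is the input of the group containing $w$.

For $l=1$ the input is constant, so $\|S\xi\|\le1$ and $D^j\xi=0$ for $j\ge1$. For $l\ge2$, induction and (4) give $\|D^j\xi\|\le C\sigma^{l-2+j}$ for all $j$. Then (7) with $\delta=1$ gives $\|SD^j\xi\|\le C\sigma^{l-1+j}$. This proves the claim, and (5) completes the proof.

*(b) Construction.* Fix an integer $k\ge1$. Take the complete binary tree of height $20k$, which has $Q=2^{20k+1}-1$ vertices. Define the *level* of a vertex as its depth minus $10k$. Put $b_1=1$ and $b_{l+1}=Qb_l^2$.

Every group in layer $l$ consists of $b_l$ copies of each vertex of the tree. Two nodes are joined by an edge of weight one when their vertices are adjacent. All physical nodes have weight one, and each superior relays one subordinate of level $0$.

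A node of layer $l$ then has weight $b_l$, and there are $b_{M+1}=Q^{2^M-1}$ physical nodes. In every group, the level $Y_t$ of the Markov chain is the same walk on $\{-10k,\dots,10k\}$. It increases at rate $2$ and decreases at rate $1$, with steps out of this range suppressed.

*The output.* Let $\vartheta=k^{-1/2}$ and $f(t)=\mathbb E[e^{\mathrm i\vartheta Y_t}\mid Y_0=0]$. Define $\zeta_o=1$ and $\zeta_w=\zeta_ve^{\mathrm i\vartheta\,\mathrm{level}(w)}$ for $w\in G_v$. Give each physical node $w$ the initial state $\zeta_w$. By (2), (4) and integration by parts, $\xi_v=\zeta_v\psi_l$ for $v$ in layer $l+1$, where
$$\psi_0=1,\qquad\psi_l=\psi_{l-1}+\dot f*\psi_{l-1}.$$

For the unrestricted walk on $\mathbb Z$, the function $f$ is replaced by $\tilde f(t)=e^{-\beta t}$, with $\beta=3(1-\cos\vartheta)-\mathrm i\sin\vartheta$. The corresponding $\tilde\psi_M$ has Laplace transform $s^{M-1}/(s+\beta)^M$, so
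$$\tilde\psi_M(t)=e^{-\beta t}\sum_{j=0}^{M-1}\binom{M-1}j\frac{(-\beta t)^j}{j!}.$$
As $k\to\infty$, we have $k\operatorname{Re}\beta\to3/2$ and $k|\beta|\sim\sqrt k$. Hence
$$|\tilde\psi_M(k)|\sim\frac{e^{-3/2}}{(M-1)!}\,k^{(M-1)/2}.$$

*The truncation error.* Couple the two walks until they reach $\pm10k$. The number of jumps of the unrestricted walk by time $k$ is Poisson with mean $3k$. So they reach $\pm10k$ by then with probability at most $e^{3k(e-1)-10k}\le e^{-k}$.

Applied to $y\mapsto e^{\mathrm i\vartheta y}$, the two generators give functions that are bounded by $6$ and agree for $|y|<10k$. On $[0,k]$, the derivatives of $f$ and $\tilde f$ are therefore bounded by $6$ and differ by at most $12e^{-k}$. Telescoping the $M$ convolution operators gives
$$|\psi_M(k)-\tilde\psi_M(k)|\le12Mk(1+6k)^{M-1}e^{-k}\to0.$$

By (6), $\Gamma\ge C^{-1}k^{(M-1)/2}$ for large $k$. For large $N$, the greatest $k$ with $Q^{2^M-1}\le N$ satisfies $k\ge C^{-1}\ln N$. The remaining values of $N$ are covered by $\Gamma\ge1$. ∎

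### Proof of Lemma 4

Assume $B=1$, fix $t>0$, and write $\Lambda=q^\theta m^{(1-\theta)/2}$. For an entry $\phi$ of $\eta$, let $d\phi$ be the measure $\phi(0)\delta_0+\dot\phi(\tau)\,d\tau$.

*Step 1: a scalar inequality.* Let $f$ be the convolution of $p\le m$ functions $e^{-\lambda_jT}$ on $[0,\infty)$, with all $\lambda_j\ge0$. We claim that
$$|(f*d\phi)(t)|\le8f(t)+16\Lambda\int_0^tf(T)\,T^{\theta-1}(t-T)^{-\theta}\,dT. \tag{A.2}$$
The inequality is trivial at $t=0$.

The function $f$ is log-concave, being a convolution of log-concave functions. Moreover, $f(T)/T^{p-1}$ is an integral of $e^{-T\sum_j\lambda_j\zeta_j}$ over $\zeta$ in the standard simplex, so it is log-convex. Thus
$$(\ln f)''(T)\ge-m/T^2. \tag{A.3}$$

Let $F=f(T_*)$ be the maximum of $f$ on $[0,t]$. For $0<y<F$, the set $I_y=\{T\in[0,t]:f(T)\ge y\}$ is a nondegenerate interval $[T_-,T_+]$. Put
$$z_y=\frac{T_+-T_-}{t-T_-}\in(0,1],\qquad J_y=d\phi\big([t-T_+,\,t-T_-]\big).$$
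Then $z_y$ is nonincreasing in $y$, and $(f*d\phi)(t)=\int_0^FJ_y\,dy$.

We always have $|J_y|\le2$. If $z_y\le1/2$, then also $|J_y|\le-q\ln(1-z_y)\le2qz_y$. Since $q\ge1$, in all cases
$$|J_y|\le\Omega_y:=4\min\{1,qz_y\}.$$
By monotonicity, $|(f*d\phi)(t)|\le2\int_0^{F/2}\Omega_y\,dy$. The levels $y\le f(t)$ contribute at most $8f(t)$ to this bound.

Now let $f(t)<y\le F/2$, so that $T_*<t$. If $T_*=0$, then $T_-=0$. Otherwise $f'(T_*)=0$, and (A.3) gives $f\ge e^{-1/2}F>y$ on $[T_*,(1+m^{-1/2})T_*]$. This interval cannot contain $t$, so it lies in $I_y$. In both cases
$$\frac{T_+-T_-}{T_+}\ge\frac1{2\sqrt m}.$$
Consequently,
$$\int_{I_y}T^{\theta-1}(t-T)^{-\theta}dT\ge\Big(\frac{T_+-T_-}{T_+}\Big)^{1-\theta}z_y^\theta\ge\frac{(qz_y)^\theta}{2\Lambda}\ge\frac{\Omega_y}{8\Lambda}.$$
Integrating over $y$ proves (A.2). The right side of (A.2) is linear in $f$, so the inequality extends to nonnegative linear combinations of such functions.

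*Step 2: erasing loops at the active nodes.* Let $W$ be the set of nonzero entries of $\eta$, and let $X$ be the Markov chain started at a node $i$.

Consider a time $\tau$ with $X_\tau\in W$. Let $w_1$ be the first state of $W$ visited. As long as $w_j\ne X_\tau$, let $w_{j+1}$ be the first state of $W$ entered at or after the last departure from $w_j$ in $[0,\tau]$. This gives a sequence $\gamma_\tau=(w_1,\dots,w_p)$ of distinct states, with $w_p=X_\tau$ and $p\le m$.

The $j$-th *loop* is the part of the trajectory from the specified entry into $w_j$ until the last departure from $w_j$, or until $\tau$ if $j=p$. Let $T_\tau$ be the total duration of the loops. Outside the loops the chain is not in $W$, so
$$T_\tau\ge\ell(\tau):=\int_0^\tau\mathbf 1\{X_{\tau'}\in W\}\,d\tau'. \tag{A.4}$$

Fix a sequence $\gamma$ of distinct states of $W$. The trajectories with $\gamma_\tau=\gamma$ correspond bijectively to concatenations, for $j=1,\dots,p$, of the following two pieces, with total duration $\tau$:

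- a *connector* from $w_{j-1}$ to $w_j$, consisting of the departure jump, the arrival jump and any intermediate sojourns, all outside $W$ (it may be a single jump; the first connector runs from $i$ until $W$ is first reached, and is empty if $i=w_1$);
- an arbitrary trajectory from $w_j$ to $w_j$ that avoids $w_1,\dots,w_{j-1}$.

The probability density of a trajectory is the product of its jump rates and of a factor $e^{-A_{ww}h}$ for each sojourn of length $h$ at a state $w$. It therefore factorizes over the pieces.

Summing over the $j$-th loops of duration $T$ gives
$$g_j(T)=\big(e^{-TA^{[j]}}\big)_{w_jw_j},$$
where $A^{[j]}$ is $A$ with the rows and columns $w_1,\dots,w_{j-1}$ deleted. Summing over all the connectors gives a finite nonnegative measure $\nu_\gamma$ for their total duration, which does not depend on $\tau$. With $f_\gamma=g_1*\dots*g_p$, we obtain for every measurable $\Phi\ge0$
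$$\mathbb E\big[\Phi(T_\tau);\,X_\tau\in W,\ \gamma_\tau=\gamma\big]=\int_{[0,\tau]}\Phi(\tau-y)f_\gamma(\tau-y)\,\nu_\gamma(dy). \tag{A.5}$$

The matrix $A^{[j]}$ is diagonally similar to a symmetric positive semidefinite matrix. Hence $g_j$ is a nonnegative combination of exponentials $e^{-\lambda T}$ with $\lambda\ge0$, and (A.2) applies to $f_\gamma$.

*Step 3: summation.* Let $w(\gamma)$ be the last state of $\gamma$. With $\Phi=1$, (A.5) gives $P_\tau(i,w)=\sum_{\gamma:w(\gamma)=w}(\nu_\gamma*f_\gamma)(\tau)$ for $w\in W$. By (2),
$$(S\eta)_i(t)=\sum_\gamma\int_{[0,t]}\big(f_\gamma*d\eta_{w(\gamma)}\big)(t-y)\,\nu_\gamma(dy).$$
Apply (A.2) at time $t-y$. By (A.5), its first terms sum to $8\,\mathbb P(X_t\in W)\le8$. In its second terms, substitute $\tau=y+T$ and use (A.5) with $\Phi(T)=T^{\theta-1}$. They sum to
$$16\Lambda\;\mathbb E\int_0^t\mathbf 1\{X_\tau\in W\}\,T_\tau^{\theta-1}(t-\tau)^{-\theta}\,d\tau.$$
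By (A.4) and $t-\tau\ge\ell(t)-\ell(\tau)$, on every trajectory this integral is at most
$$\int_0^{\ell(t)}z^{\theta-1}(\ell(t)-z)^{-\theta}\,dz\le\frac\pi{\sin\pi\theta}.$$
Since $\Lambda\ge1$ and $8+16\pi<60$, this proves (8).

Finally, for any signal $\eta\ne0$, take $m=k$, $\theta=1/2$, $B=\|\eta\|$ and $q=1+\|D\eta\|/\|\eta\|$. The arithmetic–geometric mean inequality gives
$$\|S\eta\|\le60k^{1/4}\sqrt{\|\eta\|(\|\eta\|+\|D\eta\|)}\le\frac{900\sqrt k}\delta\|\eta\|+\delta\big(\|\eta\|+\|D\eta\|\big).$$
This implies (7) with $\sigma=901\sqrt k$. ∎

### Proof of Theorem 3

*Upper bound.* Put $\alpha_l=\frac12-2^{-l}$. We claim that, for $v$ in layer $l+1$ and all $j\ge0$,
$$\|D^j\xi_v\|\le\|D^jr_{G_v}\|\le Cn_v^{\alpha_l+j/2}. \tag{A.6}$$
The first inequality follows from (4). Write $n=n_v$ and $\xi=\xi_{G_v}$. The group has at most $n$ nodes, so it has index $901\sqrt n$. By Lemma 2, it suffices to show that
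$$\|S_vD^j\xi\|\le Cn^{\alpha_l+j/2}\qquad\text{for all }j\ge0. \tag{A.7}$$
For $l=1$ this holds because $\xi$ is constant.

Let $l\ge2$ and assume (A.6) one layer below. For $b=1,2,4,\dots$ with $b\le n$, let $\eta^b$ keep the entries of $D^j\xi$ for which $b\le n_w<2b$, and set the other entries to zero. Then $D^j\xi=\sum_b\eta^b$.

Since $\sum_{w\in G_v}n_w=n$, at most $n/b$ entries of $\eta^b$ are nonzero. By the induction hypothesis for $j$ and $j+1$, Lemma 4 applies with
$$m=n/b,\qquad q=\sqrt b,\qquad B=Cb^{\alpha_{l-1}+j/2}.$$
Using $b^{j/2}\le n^{j/2}$, we get
$$\|S_v\eta^b\|\le\frac C{\sin\pi\theta}\,n^{\frac j2+\frac{1-\theta}2}\,b^{\theta-2^{1-l}}=\frac C{\sin\pi\theta}\,n^{\alpha_l+j/2}\Big(\frac b{\sqrt n}\Big)^{\theta-2^{1-l}}.$$

Choose $\theta=3\cdot2^{-l}$ if $b\le\sqrt n$, and $\theta=2^{-l}$ otherwise. Both values lie in $(0,1)$. The last factor becomes $\min\{b/\sqrt n,\sqrt n/b\}^{2^{-l}}$, whose sum over dyadic $b$ is bounded by two geometric series. This proves (A.7), and hence (A.6). Now (5) gives $\Gamma\le CN^{\alpha_M}$.

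*Lower bound, Step 1: chain groups.* We use hierarchies in which each group is a path $1,\dots,p$ and each superior relays node 1. Prescribe a rate $\mu(j)>0$ from $j$ to $j+1$, and the rate $\varepsilon$ from $j+1$ to $j$.

Any such rates can be realized by choosing weights from the top down. Divide the weight of each superior among its subordinates so that $a_{j+1}/a_j=\mu(j)/\varepsilon$, and set $\omega_{j,j+1}=a_j\mu(j)$.

For fixed $t$, the value $\xi_o(t)$ depends continuously on the matrices $A_v$. By (6), it therefore suffices to bound $|\xi_o(t)|$ from below in the limit $\varepsilon=0$. In this limit, (3) gives
$$\hat r_j=\frac{s\hat\xi_j+\mu(j)\hat r_{j+1}}{s+\mu(j)}\quad(j<p),\qquad\hat r_p=\hat\xi_p,\qquad\hat\xi_v=\hat r_1. \tag{A.8}$$

*Step 2: construction.* Fix an integer $k\ge2$. For $2\le l\le M+1$, put
$$k_l=k^{2^{l-2}},\qquad\mu_l=\sqrt{k_l},\qquad z_l(s)=\frac{\mu_l}{s+\mu_l}.$$
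Call a simple node with initial state $0$ *idle*. For integers $0\le d<k_{l+1}$, define an $l$-layer hierarchy $H_l(d)$ by listing its top group in order.

- For $H_1(d)$: first $d$ idle nodes with rate $\mu_2$, then one node with initial state $1$.
- For $H_l(d)$ with $l\ge2$: first $d$ idle nodes with rate $\mu_{l+1}$; then $k_l$ nodes with rate $\mu_l$, the $j$-th of which is the root of a copy of $H_{l-1}(k_l-j)$; then one idle node.

The idle nodes make all routes to the root pass through the same lags. Precisely, the root report of $H_l(d)$ has transform $z_{l+1}^d\Phi_l$, where
$$\Phi_1=1/s,\qquad\Phi_l=\sqrt{k_l}\,s\,z_l^{k_l}\,\Phi_{l-1}.$$
For $l=1$ this is immediate from (A.8). For $l\ge2$, (A.8) and induction give
$$z_{l+1}^d\sum_{j=1}^{k_l}\frac s{\mu_l}z_l^{\,j}\cdot z_l^{\,k_l-j}\Phi_{l-1}=z_{l+1}^d\Phi_l.$$

Since $k_{l+1}=k_l^2$, induction also shows that $H_l(d)$ has at most $lk_{l+1}$ physical nodes. In particular, $H_M(0)$ has at most $Mk^{2^{M-1}}$.

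*Step 3: the peak.* The factor $z_l^{k_l}$ is the Laplace transform of a gamma density with variance one. Let $\Psi$ be the distribution function of the sum of independent variables with these densities, for $l=2,\dots,M$. This sum has variance $M-1$. Denote its mean by $t_0$.

The function $\Psi$ vanishes for $t\le0$, and it vanishes to order $\sum_{l=2}^Mk_l\ge M$ at zero. Thus $\Psi\in C^{M-1}(\mathbb R)$, and in $H_M(0)$
$$\xi_o(t)=\Big(\prod_{l=2}^M\sqrt{k_l}\Big)\Psi^{(M-1)}(t)=k^{(2^{M-1}-1)/2}\,\Psi^{(M-1)}(t).$$

Let $h=\sqrt{2^{M+2}(M-1)}$, and sample $\Psi$ at $t_0+(j-\frac12)h$ for $j=0,\dots,M-1$. By Chebyshev's inequality, the samples differ from $0,1,\dots,1$ by at most $4(M-1)/h^2=2^{-M}$ each. The $(M-1)$-th finite difference of $0,1,\dots,1$ has modulus one, so that of the samples has modulus at least $1/2$.

By the mean value theorem for finite differences, $|\Psi^{(M-1)}(t)|\ge1/(2h^{M-1})$ for some $t$, which must be positive. Therefore
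$$\Gamma_M\big(Mk^{2^{M-1}}\big)\ge C^{-1}\big(k^{2^{M-1}}\big)^{\frac12-2^{-M}}.$$

For $N\ge M2^{2^{M-1}}$, take $k=\lfloor(N/M)^{2^{1-M}}\rfloor$. The remaining values of $N$ are covered by $\Gamma\ge1$. ∎
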